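# Optimal Nonparametric Regression with Metric-Space valued Output by Chained Kernel Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hein proved that kernel smoothing between compact manifolds, with $m$-dimensional input and a Lipschitz density, has pointwise excess risk $O((\log l/l)^{1/(m+2)})$ for sample size $l$. We replace the output manifold by an arbitrary compact metric space and determine, up to constants, the best rate that a given bound on its entropy can guarantee. No curvature, convexity or uniqueness assumption is made. The rate $l^{-1/(m+2)}$ can be guaranteed exactly when Dudley's entropy integral converges with the exponent $1/2$ lowered to $1/(m+2)$. For entropy $\delta^{-s}$ the optimal rate is $l^{-1/\max\{m+2,s\}}$, with a factor $\log l$ when $s=m+2$. For $s>2$, minimizing a kernel-weighted empirical loss cannot guarantee more than $l^{-1/(m+s)}$. Our estimator instead uses a different bandwidth at each resolution of the output space. The results extend to all Hölder exponents and to smoothness in transport distances.

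## 1 Introduction

When the output of a regression problem is a shape, a curve or a distribution, often only a metric is available on the output space $N$. The standard estimator then minimizes a kernel-weighted sum of losses over $N$, see [1, 2]. Hein [1, Theorem 1] analyzed it for compact manifolds and a family of losses including the robust ones. For a Lipschitz density he obtained the almost sure pointwise excess risk $O((\log l/l)^{1/(m+2)})$, whose exponent does not involve the dimension of $N$. This paper asks how large $N$ can be before the exponent has to change, and what replaces it then.

Later work gives rates under two kinds of assumptions. The theory of local Fréchet regression [3, 4, 5] combines a growth condition on the risk with entropy conditions of Dudley type, which exclude entropy of order $\delta^{-s}$ with $s>2$. Entropy conditions can be dropped in the presence of special structure: an upper curvature bound [6], a quadruple inequality with quadratic growth [7], or a Hilbert space factorization of the loss [8]. Such structure can also give faster rates than ours, but general metric spaces do not have it. For general spaces, Bayes consistency is proved in [9]. Barycenters under polynomial entropy, without inputs, are studied in [10].

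We propose a kernel estimator whose excess risk is bounded by a new entropy integral (Theorem 1), and show that this integral is sharp for every entropy bound (Theorem 2). Under Hein's smoothness assumption, the rate is governed by the larger of the input and output complexities. For the usual weighted estimators the two complexities add (Theorem 3), so the estimator has to be changed. On manifolds our result only improves Hein's logarithm to an iterated logarithm. On large output spaces the gain over his estimator is a power of $l$.

The construction uses Dudley's chaining [11] inside the estimator. This has been done before in sequential prediction [12] and in uniform mean estimation [13]. Using a different number of samples at each resolution is the idea of multilevel Monte Carlo [14], and our adaptive bandwidths follow Lepski [15]. The closest precedent we know for the two regimes is due to Tang and Yang [16]. They estimate conditional distributions on finite-dimensional spaces by wavelets, and obtain rates that separate a scalar regression term from terms involving the output dimension.

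## 2 Excess risk and entropy for metric-space valued output

Let $M$ be a separable metric space and $N$ a compact metric space, scaled so that $\operatorname{diam}(N)\le1$. We observe an i.i.d. sample $(X_i,Y_i)_{i=1}^l$ from a measure $\mathrm P$ on $M\times N$. We fix a version $\mu_z$ of the law of $Y$ given $X=z$ and write $\mu_z(g)=\int g\,d\mu_z$.

The loss is $\Gamma(d_N(q,y))$, where $\Gamma$ is $\Lambda$-Lipschitz on $[0,1]$. This includes the $L_p$, Huber and $\varepsilon$-insensitive losses of [1], as well as nonconvex losses. The pointwise risk and excess risk are

$$R'_\Gamma(x,q)=\int_N\Gamma(d_N(q,y))\,d\mu_x(y),\qquad \mathcal E(x,q)=R'_\Gamma(x,q)-\min_{p\in N}R'_\Gamma(x,p).$$

The excess of a map $\phi$ over the Bayes risk is $\int\mathcal E(x,\phi(x))\,d\mathrm P_X(x)$.

**Definition 1** *Let $\mathcal N(\delta)$ be the least number of closed $\delta$-balls covering $N$. An entropy bound for $N$ is a nonincreasing function $H:(0,1]\to[1,\infty)$ with $1+\log\mathcal N(\delta)\le H(\delta)$.*

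For $0\le\eta\le1$, let $\mathcal G_\eta$ consist of the Borel functions $g$ with $|g(y)-g(y')|\le d_N(y,y')^\eta$ for $y\ne y'$. The distance $\sup_{g\in\mathcal G_\eta}|\mu(g)-\mu'(g)|$ is total variation for $\eta=0$. For $\eta>0$ it is the transport distance with cost $d_N^\eta$. Smoothness conditions of this transport type appear in [6, 7].

**Lemma 1** *Let $d_N(p,q)\le2\delta$ and $g=\Gamma(d_N(q,\cdot))-\Gamma(d_N(p,\cdot))$. Then $|g|\le2\Lambda\delta$ and $g/(4\Lambda\delta^{1-\eta})\in\mathcal G_\eta$.*

**Proof:** By the triangle inequality, $|g|\le 2\Lambda\delta$ and $g$ is $2\Lambda$-Lipschitz. Hence $|g(y)-g(y')|\le4\Lambda\min\{\delta,d_N(y,y')\}\le4\Lambda\delta^{1-\eta}d_N(y,y')^\eta$. $\square$

Thus the risk difference of two nearby predictions varies slowly with the input, and can be averaged over a wide window.

## 3 A family of chained kernel estimators

Put $\delta_j=2^{-j}$, $B_j=2\Lambda\delta_j$ and $J=\lceil\log_2l\rceil$. Let $T_j$ be the set of centers of a minimal $\delta_j$-covering of $N$, so that $T_0$ is a single point $o$. For $j\ge1$, give each $q\in T_j$ a parent $\pi_j(q)\in T_{j-1}$ within distance $2\delta_j$, and define the *link*

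$$g_{j,q}(y)=\Gamma(d_N(q,y))-\Gamma(d_N(\pi_j(q),y)).$$

A point $q\in T_J$ has ancestors $q^J=q$ and $q^{j-1}=\pi_j(q^j)$, and

$$R'_\Gamma(x,q)-R'_\Gamma(x,o)=\sum_{j=1}^J\mu_x(g_{j,q^j}).\tag{1}$$

Order the sample by the distance of $X_i$ to $x$, breaking ties by index, and set

$$A_k(g)=\frac1k\sum_{i=1}^kg(Y_{(i)}),\qquad r_k=\min\{1,d_M(x,X_{(k)})\}.$$

This is smoothing with the box kernel and a nearest-neighbor bandwidth.

**Definition 2** *Given numbers $k(j,q)\in\{1,\dots,l\}$, the chained kernel estimator is*

$$\phi_l(x)=\underset{q\in T_J}{\arg\min}\ \sum_{j=1}^JA_{k(j,q^j)}(g_{j,q^j}),\tag{2}$$

*with ties broken in a fixed order.*

If all $k(j,q)$ are equal, the sum telescopes and we recover the estimator of [1] with the box kernel, minimized over $T_J$.

## 4 Implementation and choice of the bandwidths

Problem (2) is a shortest path problem in a tree. Its cost grows with the size of the coverings, and we make no claim of computational efficiency. We consider two choices of $k(j,q)$.

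**Tuned rule:** Given an input dimension $m$, smoothness parameters $\beta,\eta$ and an entropy bound $H$, define

$$\kappa=\frac{\beta}{2\beta+m},\qquad t(\delta)=\min\Big\{1,\frac{H(\delta)}{l\,\delta^{\eta m/\beta}}\Big\}^{\kappa},\qquad \Psi_l(H)=\int_0^1t(\delta)\,d\delta.$$

Put $t_j=t(\delta_j)$ and $h_j=(t_j\delta_j^\eta)^{1/\beta}\le1$, and take $k(j,q)=\lceil lh_j^m\rceil$. Since $t$ is nonincreasing,

$$l^{-\kappa}\le\Psi_l(H)\le\sum_{j\ge1}\delta_jt_j\le2\Psi_l(H).\tag{3}$$

The definitions also give

$$lh_j^mt_j^2\le H(\delta_j),\quad\text{with equality if }t_j<1.\tag{4}$$

**Adaptive rule:** Fix $u\ge1$ and let $\mathcal K$ be the set of powers of two in $[1,l]$. Put

$$v_j=\log(2|T_j||\mathcal K|)+j+u,\qquad\rho_{j,k}=B_j\sqrt{2v_j/k}.$$

Let $k(j,q)$ be the largest $k\in\mathcal K$ such that

$$|A_k(g_{j,q})-A_{k'}(g_{j,q})|\le4\rho_{j,k'}\quad\text{for all }k'\in\mathcal K,\ k'\le k.$$

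This rule uses no information about $\mathrm P$. For $2^i\le l<2^{i+1}$ and $i\ge2$, we write $\phi_l^\circ$ for the adaptive estimator computed from the first $2^i$ observations with $u=1+2\log i$.

## 5 Convergence rates and their optimality

We work at a fixed point $x\in M$.

**Assumptions (A1):**

1. $H$ is an entropy bound for $N$, and $\Gamma$ is $\Lambda$-Lipschitz on $[0,1]$.
2. $\mathrm P_X(B(x,r))\ge S_1r^m$ for $0<r\le1$, where $m,S_1>0$.
3. $|\mu_z(g)-\mu_x(g)|\le L\,d_M(x,z)^\beta$ for all $z\in M$ and $g\in\mathcal G_\eta$, where $0<\beta\le1$.

The hypotheses for the rate in [1], with the Lipschitz constant of $p(\cdot,y)$ understood to be uniform in $y$, imply A1 with $\beta=1$, $\eta=0$ and $H(\delta)=C(1+\log(1/\delta))$.

We first state an oracle inequality, which needs neither A1.2 nor A1.3. The error and the bias at level $j$ are measured by

$$D_j=\max_{q\in T_j}|A_{k(j,q)}(g_{j,q})-\mu_x(g_{j,q})|,\qquad b_{j,k}=\max_{q\in T_j}\max_{i\le k}|\mu_{X_{(i)}}(g_{j,q})-\mu_x(g_{j,q})|.$$

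**Proposition 1** *For every choice of $k(j,q)$,*

$$\mathcal E(x,\phi_l(x))\le\frac\Lambda l+2\sum_{j=1}^JD_j,\qquad D_j\le2B_j.\tag{5}$$

*For the adaptive rule, with probability at least $1-e^{-u}$,*

$$D_j\le9\min_{k\in\mathcal K}\max\{b_{j,k},\rho_{j,k}\}\quad\text{for all }j\le J.\tag{6}$$

Our main theorem follows from it.

**Theorem 1** *Let A1 hold and $l\ge4$. There is a constant $C$, depending only on $\Lambda,L,S_1,m,\beta$, with the following properties.*

*(a) The tuned estimator satisfies $\mathbb E\,\mathcal E(x,\phi_l(x))\le C\,\Psi_l(H)$.*

*(b) With probability at least $1-2e^{-u}$, the adaptive estimator satisfies*

$$\mathcal E(x,\phi_l(x))\le C\,\Psi_l(H)+C\Big(\frac{u+\log\log l}{l}\Big)^{\kappa}.$$

*(c) Almost surely, $\mathcal E(x,\phi^\circ_l(x))=O\big(\Psi_l(H)+(\log\log l/l)^\kappa\big)$.*

*Without A1.2 and A1.3, one still has $\mathcal E(x,\phi_l^\circ(x))\to0$ almost surely if $x$ lies in the support of $\mathrm P_X$ and $z\mapsto\mu_z$ is weakly continuous at $x$.*

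If A1 holds at every $x$ with the same constants, integrating (a) gives the same bound for the expected excess over the Bayes risk.

For the lower bounds, fix any $M$, $x$ and $\mathrm P_X$ with

$$S_1r^m\le\mathrm P_X(B(x,r))\le S_2r^m\qquad(0<r\le1),$$

for example the uniform measure on a compact $m$-manifold. Let $\mathcal P(N)$ be the set of distributions with this marginal that satisfy A1.3. We take $\Gamma:\mathbb R_+\to\mathbb R_+$ convex with $\Gamma(0)=0<\Gamma(1/2)$. Every loss in [1] has this form after a change of the unit of length.

**Theorem 2** *Let $\eta<1$ and let $H:(0,1]\to[1,\infty)$ be any nonincreasing function. There is a compact metric space $N$ with entropy bound $6H$ such that, for all $l$,*

$$\inf_{\hat\phi}\ \sup_{\mathrm P\in\mathcal P(N)}\mathbb E\,\mathcal E(x,\hat\phi(x))\ge c\,\Psi_l(H).$$

*The infimum is over all estimators, and $c>0$ depends only on $\Gamma,L,S_2,m,\beta,\eta$.*

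Since $\Psi_l(6H)\le6^\kappa\Psi_l(H)$, the two theorems match. For $\eta=0$, monotone convergence gives $l^\kappa\Psi_l(H)\uparrow\int_0^1H^\kappa$. Hence the rate $l^{-\beta/(2\beta+m)}$ is attainable on all spaces with entropy $O(H)$ if and only if

$$\int_0^1H(\delta)^{\beta/(2\beta+m)}\,d\delta<\infty.$$

For $H(\delta)\asymp\delta^{-s}$ and $s^*=2+(1-\eta)m/\beta$, the optimal rate is

$$\Psi_l(H)\asymp\begin{cases}l^{-\beta/(2\beta+m)},&s<s^*,\\ l^{-\beta/(2\beta+m)}\log l,&s=s^*,\\ l^{-1/(s+\eta m/\beta)},&s>s^*.\end{cases}\tag{7}$$

These are worst-case statements over spaces of a given entropy. A particular space can be easier.

Next we show that one set of weights does not suffice. A *weighted estimator* is a minimizer over $N$ of $\sum_iw_i\Gamma(d_N(q,Y_i))$, where the real weights sum to one and are functions of $x,X_1,\dots,X_l$. This covers the estimator of [1] and the local linear and local polynomial estimators of [3, 5]. The weights may be chosen with knowledge of $\mathrm P$, but not of the observed outputs.

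**Theorem 3** *Let $s>2$ and let $N$ be the space of Theorem 2 for $H(\delta)=\delta^{-s}$. There is $c>0$ such that for each $l$ there is $\mathrm P\in\mathcal P(N)$ under which every weighted estimator satisfies*

$$\mathbb E\,\mathcal E(x,\hat\phi(x))\ge c\,l^{-1/(s+m/\beta)}.$$

For all $s>2$ and $\eta<1$, this is slower than (7) by a power of $l$.

Finally we treat higher smoothness, stated in a chart of the input space.

**Assumptions (A2):** A1.1 holds, $M\subset\mathbb R^m$ contains $B(x,1)$, and $\mathrm P_X$ has a density bounded away from zero on this ball. Moreover $\beta>1$, and for $g\in\mathcal G_\eta$ the function $z\mapsto\mu_z(g)$ is $p=\lceil\beta\rceil-1$ times differentiable on the ball, with $p$-th derivatives that are $(\beta-p)$-Hölder with constant $L$.

**Theorem 4** *Under A2, parts (a)–(c) of Theorem 1 hold with $A_k$ replaced by the polynomial smoother defined in Section 7, and $\rho_{j,k}$ multiplied by a constant depending on $m$ and $p$. Theorems 2 and 3 hold with $\mathcal P(N)$ defined by the smoothness condition in A2.*

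## 6 Examples

We take $\eta=0$ throughout this section.

**Manifolds:** In the setting of [1], the tuned estimator has expected excess risk $O(l^{-1/(m+2)})$. The adaptive estimator has almost sure rate $O((\log\log l/l)^{1/(m+2)})$, also at boundary points of $M$.

**Shapes:** The nonempty compact subsets of $[0,1]^d$ with the Hausdorff metric have entropy $O(\delta^{-d})$, since each is close to a subset of a grid. For $\beta=1$ and $d<m+2$, they admit the same rates as a manifold. For solid shapes and one input variable, such as age, the bound is $l^{-1/3}\log l$.

**Lipschitz functions:** Let $N_d$ be the set of functions $[0,1]^d\to[-2,2]$ that are $1$-Lipschitz for the maximum norm, equipped with the uniform metric. Its entropy is of order $\delta^{-d}$ [17]. For median regression the scaling of the metric is immaterial, and both regimes occur on these spaces.

**Proposition 2** *For $\Gamma(t)=t$ and $d\ne2+m/\beta$, the minimax pointwise excess risk over $\mathcal P(N_d)$ is of order $l^{-1/\max\{2+m/\beta,\ d\}}$.*

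## 7 Proofs

The constants $c,C$ may change from line to line.

**Proof of Proposition 1** By (1), the objective in (2) is within $\sum_jD_j$ of $R'_\Gamma(x,q)-R'_\Gamma(x,o)$ for every $q\in T_J$. Some point of $T_J$ has excess risk at most $\Lambda\delta_J\le\Lambda/l$. Together with $|g_{j,q}|\le B_j$, this proves (5).

Condition on the inputs. For a link $g$ of level $j$,

$$|A_k(g)-\mu_x(g)|\le b_{j,k}+|Z_k(g)|,\tag{8}$$

where $Z_k(g)$ is an average of $k$ independent centered variables, each confined to an interval of length $2B_j$. Hoeffding's inequality gives $\mathrm P(|Z_k(g)|>\rho_{j,k})\le2e^{-v_j}$. Thus, outside an event of probability at most $\sum_{j\ge1}e^{-j-u}\le e^{-u}$, we have $|Z_k(g)|\le\rho_{j,k}$ for all links and all $k\in\mathcal K$. Assume this holds.

Fix $j$. The numbers $b_{j,k}$ are nondecreasing in $k$, while the $\rho_{j,k}$ decrease. If $b_{j,1}>\rho_{j,1}$, then (6) follows from $D_j\le2B_j\le2\rho_{j,1}$.

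Otherwise, let $k^*$ be the largest $k\in\mathcal K$ with $b_{j,k}\le\rho_{j,k}$. For $k\le k^*$ the error of $A_k(g)$ is at most $2\rho_{j,k}$. So $k^*$ passes the test in the adaptive rule, and $k(j,q)\ge k^*$. It follows that $D_j\le4\rho_{j,k^*}+2\rho_{j,k^*}$. For $k\le k^*$ we have $\rho_{j,k^*}\le\rho_{j,k}$. For $k>k^*$ we have $\rho_{j,k^*}=\sqrt2\rho_{j,2k^*}<\sqrt2\,b_{j,k}$. Since $6\sqrt2<9$, this proves (6). $\square$

**Proof of Theorem 1** We may assume $L\ge1$. Functions in $\mathcal G_\eta$ have oscillation at most one, so Lemma 1 and A1.3 give

$$b_{j,k}\le C\delta_j^{1-\eta}r_k^\beta.\tag{9}$$

Let $\tau\ge2$. If $r=(\tau k/(S_1l))^{1/m}<1$, the number of inputs in $B(x,r)$ is binomial with mean at least $\tau k$. Chernoff's bound gives

$$\mathrm P\big(r_k^m>C_1\tau k/l\big)\le e^{-\tau k/8}\qquad(\tau\ge2),\tag{10}$$

with $C_1=1/S_1$. For $r\ge1$ this is trivial. Integrating the tail yields $\mathbb E\,r_k^\beta\le C(k/l)^{\beta/m}$.

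(a) We show that $\mathbb ED_j\le C\delta_jt_j$. If $t_j=1$, this follows from $D_j\le2B_j$. If $t_j<1$, then $lh_j^m=H(\delta_j)/t_j^2\ge1$ by (4), so $k=\lceil lh_j^m\rceil\le2lh_j^m$. By (8), (9) and the bound for the expected maximum of sub-Gaussian variables,

$$\mathbb ED_j\le C\delta_j^{1-\eta}h_j^\beta+B_j\sqrt{\frac{2\log(2|T_j|)}{lh_j^m}}\le C\delta_jt_j.$$

Now apply (5) and (3).

(b) Define $t_j',h_j'$ like $t_j,h_j$, with $v_j$ in place of $H(\delta_j)$. If $t_j'<1$, then $1\le v_j/(t_j')^2=l(h_j')^m\le l$. Choose $k\in\mathcal K$ with

$$l(h'_j)^m/2<k\le l(h_j')^m.$$

Then $\rho_{j,k}\le2B_jt_j'$ and $2k>v_j$. By (9) and (10) with $\tau=16$, we have $b_{j,k}\le C\delta_jt_j'$ except with probability $e^{-v_j}\le e^{-j-u}$. Using (6) when $t_j'<1$ and $D_j\le2B_j$ when $t'_j=1$, we obtain $D_j\le C\delta_jt_j'$ for all $j\le J$, with probability at least $1-2e^{-u}$.

Put $U=u+\log|\mathcal K|$, so that $v_j\le H(\delta_j)+j+U$. The function $a\mapsto\min\{1,a\}^\kappa$ is subadditive, and $\kappa\eta m/\beta\le1-2\kappa$. Therefore

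$$\sum_j\delta_jt_j'\le\sum_j\delta_jt_j+l^{-\kappa}\sum_j\delta_j^{2\kappa}(j+U)^\kappa\le2\Psi_l(H)+C(U/l)^\kappa.$$

Since $U\le C(u+\log\log l)$, (b) follows from (5).

(c) Apply (b) at the sample sizes $2^i$. The failure probabilities are $O(i^{-2})$, and $\Psi_{2^i}(H)\le2^\kappa\Psi_l(H)$ for $2^i\le l<2^{i+1}$. The Borel–Cantelli lemma gives (c).

For the last claim, the same lemma shows that (6) holds for $\phi_l^\circ$ for all large $l$, almost surely. Take $k\in\mathcal K$ of order $\sqrt l$. As $x$ is in the support, $r_k\to0$ almost surely by the strong law of large numbers. For fixed $j$, weak continuity gives $b_{j,k}\to0$, and also $\rho_{j,k}\to0$. Hence $D_j\to0$, and dominated convergence in (5) finishes the proof. $\square$

**Proof of Theorem 2**

*Selection of levels.* To *thin* an increasing sequence of indices with respect to positive numbers $a_j$, keep the first index, and then repeatedly keep the next index at which $a_j$ is at least twice its value at the last kept index.

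Let $K_j=\lceil H(\delta_j)\rceil$, and let $\mathcal J$ result from thinning $1,2,\dots$ with respect to $K_j$. Suppose $j$ is discarded and $i$ is the last kept index before it. Then $H(\delta_j)\le4H(\delta_i)$, so $t_j\le2\cdot2^{\eta(j-i)}t_i$ and

$$\delta_jt_j\le C\,2^{-(1-\eta)(j-i)}\delta_it_i.\tag{11}$$

Let $\mathcal J_l$ result from thinning $\mathcal J$ with respect to $h_j$. It is finite because $h_j\le1$. Since $\delta_jt_j=\delta_j^{1-\eta}h_j^\beta$, (11) holds for this second thinning too. Summing the geometric series, which converge because $\eta<1$, and using (3) gives

$$\sum_{j\in\mathcal J_l}\delta_jt_j\ge c\,\Psi_l(H).\tag{12}$$

*The space.* Let $e_a$ denote standard unit vectors, and let $N$ be the disjoint union of

$$Q=\prod_{j\in\mathcal J}\{-1,1\}^{K_j}\qquad\text{and}\qquad W=\{1,\dots,8\}\times\prod_{j\in\mathcal J}\{\pm e_1,\dots,\pm e_{K_j}\}.$$

The first factor of $W$ counts as level $0$. Two points of $Q$, or two points of $W$, have distance $\delta_j$ if they first differ at level $j$.

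By convexity, $\Gamma$ has slope at least $2\Gamma(1/2)$ on $[1/2,\infty)$. With $c_0=\Gamma(1/2)/4$, the equation

$$\Gamma(d_N(q,y))=\Gamma(5/8)-c_0\sum_{j\in\mathcal J}\delta_j\langle q_j,y_j\rangle\qquad(q\in Q,\ y\in W)\tag{13}$$

therefore defines a unique $d_N(q,y)\in[1/2,3/4]$. Changing $q$ or $y$ at levels $\ge j$ changes this distance by at most $\frac18\sum_{i\ge j}2\delta_i=\delta_j/2$. Also, any two distances between $Q$ and $W$ sum to at least $1$. These two facts give the triangle inequality for triples meeting both parts. Each part is a compact ultrametric space, so $N$ is a compact metric space of diameter one. It does not depend on $l$.

For $\delta_{j+1}\le\delta<\delta_j$, fixing the coordinates up to level $j$ gives

$$\log\mathcal N(\delta)\le\log9+\log2\sum_{i\in\mathcal J,\,i\le j}K_i\le\log 9+4\log2\cdot H(\delta).$$

Thus $6H$ is an entropy bound.

*The distributions.* Given functions $\vartheta_{j,a}:M\to[-\frac12,\frac12]$, let $\mu_z$ be the product measure on $W$ whose level $0$ is uniform and for which

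$$\mu_z(y_j=\pm e_a)=\frac{1\pm\vartheta_{j,a}(z)}{2K_j}.$$

Every prediction in $W$ has risk at least $\frac78\Gamma(1)\ge\frac76\Gamma(3/4)$, so it is worse than every prediction in $Q$. For $q\in Q$, (13) gives

$$\mathcal E(x,q)=2c_0\sum_{j\in\mathcal J}\frac{\delta_j}{K_j}\sum_{a=1}^{K_j}|\vartheta_{j,a}(x)|\,\mathbf 1\{q_{j,a}\vartheta_{j,a}(x)<0\}.\tag{14}$$

Fix a smooth $\chi:\mathbb R_+\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $\chi_j(z)=\chi(d_M(x,z)/h_j)$. For signs $\sigma_{j,a}$ and a small constant $\lambda\le1/2$, take

$$\vartheta_{j,a}(z)=\lambda t_j\sigma_{j,a}\chi_j(z)\quad(j\in\mathcal J_l),\qquad\vartheta_{j,a}=0\quad(j\notin\mathcal J_l).$$

*Smoothness.* Let $g\in\mathcal G_\eta$. The annuli $h_j/2<d_M(x,z)<h_j$, $j\in\mathcal J_l$, are disjoint. On the $j$-th annulus only level $j$ varies, and $\mu_z(g)$ is affine in $\chi_j(z)$. Consequently

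$$\mu_z(g)=\text{const}+\sum_{j\in\mathcal J_l}\gamma_j\chi_j(z),\tag{15}$$

where $\gamma_j$ is the change in the integral when level $j$ is switched on and the other levels keep their laws on that annulus.

The two measures being compared can be coupled so that they differ only in the sign of $y_j$, and only with probability $\lambda t_j/2$. Such a change moves $y$ by $\delta_j$. Hence $|\gamma_j|\le\lambda t_j\delta_j^\eta=\lambda h_j^\beta$. As a function of $r=d_M(x,z)$, (15) therefore has derivative at most $C\lambda r^{\beta-1}$ in absolute value. It is $\beta$-Hölder with constant $C\lambda/\beta$, so all these distributions lie in $\mathcal P(N)$ for small $\lambda$.

*Testing.* We follow Assouad's method, see [18]. We may assume that the estimator takes values in $Q$. Since $\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le4\vartheta^2$ for $|\vartheta|\le1/2$, the laws of the sample for two sign vectors differing only in $\sigma_{j,a}$ have Kullback–Leibler divergence at most

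$$\frac{4\lambda^2S_2\,lh_j^mt_j^2}{K_j}\le4\lambda^2S_2,$$

by (4). For small $\lambda$ this is at most $1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$. Under uniformly random signs, any estimator thus gets each sign wrong with probability at least $1/4$. By (14), its average excess risk is at least $\frac12c_0\lambda\sum_{j\in\mathcal J_l}\delta_jt_j$. Now use (12). $\square$

The next proof uses a standard fourth moment bound.

**Lemma 2** *If $Z$ is bounded, centered and not almost surely zero, then $\mathrm P(Z<0)\ge(\mathbb EZ^2)^2/(4\mathbb EZ^4)$.*

**Proof:** Hölder's inequality gives $(\mathbb EZ^2)^3\le(\mathbb E|Z|)^2\,\mathbb EZ^4$. Also $(\mathbb E|Z|)^2=4(\mathbb EZ_-)^2\le4\,\mathbb EZ^2\,\mathrm P(Z<0)$. $\square$

**Proof of Theorem 3** Here $K_j=\lceil2^{js}\rceil$ and $2K_j\le K_{j+1}\le2^{s+1}K_j$, so $\mathcal J$ contains every level. Put $\epsilon=l^{-1/(s+m/\beta)}$ and $h=\epsilon^{1/\beta}$, so that $lh^m=\epsilon^{-s}$. Let $j^*$ be the smallest $j\ge2$ with $K_j\ge2S_2\epsilon^{-s}$. Then $\delta_{j^*}\ge c\epsilon$. Choose

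$$\vartheta_{1,a}(z)=\lambda\epsilon\big(2\chi(d_M(x,z)/h)-1\big),\qquad\vartheta_{j,a}=\lambda\epsilon/\delta_j\quad(2\le j\le j^*),$$

and $\vartheta_{j,a}=0$ for $j>j^*$. For small $\lambda$ all these values lie in $[-\frac12,\frac12]$. Only level $1$ depends on $z$, and (15) holds with a single term of bandwidth $h$ and coefficient at most $\lambda h^\beta$ in absolute value. So $\mathrm P\in\mathcal P(N)$ for small $\lambda$.

Let $V_{j,a}=\sum_iw_i(Y_i)_{j,a}$. By (13), a minimizer in $Q$ has $q_{j,a}=-1$ whenever $V_{j,a}<0$. A minimizer in $W$ has larger risk than every point of $Q$. In both cases, (14) and symmetry in $a$ give

$$\mathbb E\,\mathcal E(x,\hat\phi(x))\ge c_0\lambda\epsilon\sum_{j\le j^*}\mathrm P(V_{j,1}<0).$$

By Markov's inequality, with probability at least $1/2$ at most $K_{j^*}$ inputs lie in $B(x,h)$. Condition on such inputs. It suffices to find a level $j\le j^*$ with conditional probability $\mathrm P(V_{j,1}<0)\ge c$. Put $\bar w=\sum_iw_i\chi(d_M(x,X_i)/h)$.

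*Case 1: $\bar w<1/2$.* Then $\mathbb EV_{1,1}=\lambda\epsilon(2\bar w-1)/K_1<0$. Each $(Y_i)_{1,1}$ is bounded by $1$ and has variance at least $1/(2K_1)$. Hence $Z=V_{1,1}-\mathbb EV_{1,1}$ satisfies $\mathbb EZ^4\le(3+8K_1)(\mathbb EZ^2)^2$. By Lemma 2, the level $j=1$ works.

*Case 2: $\bar w\ge1/2$.* Let $w_1^*\ge w_2^*\ge\dots$ be the absolute values of the weights, followed by zeros. Then $\sum_{i\le K_{j^*}}w_i^*\ge1/2$. Set $n_2=1$ and $n_j=K_{j-1}$ for $j\ge3$. Choose $j\in\{2,\dots,j^*\}$ to maximize $\delta_jK_jw^*_{n_j}$, call the maximum $G$, and put $b=w^*_{n_j}$. For $2\le k\le j^*$,

$$\sum_{i\le K_k}w_i^*\le\sum_{k'=2}^kK_{k'}w^*_{n_{k'}}\le\frac{2G}{\delta_k}.$$

Taking $k=j^*$ gives $G\ge\delta_{j^*}/4$, and in particular $b>0$. Taking $k=j$ gives $\sum_{i\le n_j}w_i^*\le2K_jb$.

Write $V_{j,1}=V'+V''$, where $V'$ contains the $n_j$ terms with the largest absolute weights. As the weights sum to one,

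$$|\mathbb EV''|\le\frac{\lambda\epsilon}{\delta_jK_j}(1+2K_jb)=\lambda b\Big(\frac\epsilon G+\frac{2\epsilon}{\delta_j}\Big)\le\frac{6\lambda\epsilon}{\delta_{j^*}}\,b\le\frac b4$$

for small $\lambda$. Considering the event that exactly one term of $V'$ is nonzero and that it is negative, we get

$$\mathrm P(V'\le-b)\ge\frac{n_j}{4K_j}\Big(1-\frac1{K_j}\Big)^{n_j-1}\ge\frac{n_j}{8K_j}\ge c.$$

The variable $Z=V''-\mathbb EV''$ is a sum of independent centered terms bounded by $2b$. Let $v$ be its variance. If $v\le b^2/8$, Chebyshev's inequality gives $\mathrm P(Z\le b/2)\ge1/2$. Otherwise $\mathbb EZ^4\le3v^2+4b^2v\le35v^2$, and Lemma 2 gives $\mathrm P(Z\le b/2)\ge1/140$. The events $V'\le-b$ and $Z\le b/2$ are independent, and together they imply $V_{j,1}<0$. $\square$

**Proof of Theorem 4** Take a unisolvent set for polynomials of degree at most $p$ in the open unit ball. Surround its points by disjoint balls $U_1,\dots,U_\nu\subset B(0,1)$. If these are small enough, any points $\zeta_a\in U_a$ determine interpolation weights $\alpha_a$ such that

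$$\sum_a\alpha_aF(\zeta_a)=F(0)\quad\text{for all polynomials }F\text{ of degree at most }p,\qquad\sum_a|\alpha_a|\le C_0,$$

where $C_0\ge1$ depends only on $m$ and $p$.

Redefine $r_k$ as the least $h\in\{2^{-i}:0\le i\le l\}$ such that every $x+hU_a$ contains at least $k$ inputs. From the first $k$ inputs in each ball, form $k$ disjoint groups with one input per ball. In each group, apply the interpolation weights of the points $(X_i-x)/h$ to the values $g(Y_i)$. For a link $g$ of level $j$, let $A_k(g)$ be the average over the groups, clipped to $[-B_j,B_j]$. If there is no such $h$, put $r_k=1$ and $A_k(g)=0$.

The sequence $r_k$ is nondecreasing, and clipping does not increase the error. By Taylor's theorem and Lemma 1, (8) holds with $b_{j,k}:=C\delta_j^{1-\eta}r_k^\beta$ and with intervals of length $2C_0B_j$. Each set $x+hU_a$ has probability at least $ch^m$. Chernoff's bound and a union bound over $a$ therefore give (10), with a larger $C_1$ absorbing the factor $\nu$ and the rounding of $h$. The proofs of Proposition 1 and Theorem 1(a)–(c) use only (8)–(10), the monotonicity of $b_{j,k}$, and $|A_k(g)|\le B_j$. They apply with $C_0\rho_{j,k}$ in place of $\rho_{j,k}$.

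In the lower bounds, $\beta\le1$ was used only to check the smoothness of (15). For $\beta>1$, the $p$-th derivatives of $\gamma_j\chi_j$ are bounded by $C\lambda h_j^{\beta-p}$ and have Lipschitz constant at most $C\lambda h_j^{\beta-p-1}$. They are thus $(\beta-p)$-Hölder with constant $C\lambda$. They vanish outside the $j$-th annulus, and two points meet at most two annuli. So the sum satisfies the condition in A2 for small $\lambda$. $\square$

**Proof of Proposition 2** The upper bound is (7). For the lower bound, consider the cones $y_{\omega,\pm}=\pm(2-\|\omega-\cdot\|_\infty)\in N_d$, for $\omega\in[0,1]^d$. Evaluating at $\omega$ shows that every $q\in N_d$ satisfies

$$d_N(q,y_{\omega,\pm})\ge2\mp q(\omega).$$

Equality holds when $|q|\le1$, by the Lipschitz property.

Divide $[0,1]^d$ into $K=n^d$ equal cubes with centers $\omega_a$. Put $\tau=1/(2n)$ and $\omega_a'=\omega_a+\tau e_1$. Given $X=z$, draw an index $a$ and a sign $\xi$ with probability $(1+\xi\vartheta_a(z))/(2K)$. Then let $Y$ be $y_{\omega_a,\xi}$ or $y_{\omega_a',-\xi}$ with equal probability. We obtain

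$$R'_\Gamma(x,q)\ge2-\frac1{2K}\sum_a\vartheta_a(x)\big(q(\omega_a)-q(\omega'_a)\big),$$

with equality if $|q|\le1$. Each difference on the right is at most $\tau$ in absolute value. The function

$$q^*=\sum_a\operatorname{sign}(\vartheta_a(x))\,(\tau-\|\omega_a-\cdot\|_\infty)_+$$

belongs to $N_d$, is bounded by $1$, and optimizes all terms at once. Hence

$$\mathcal E(x,q)\ge\frac{\tau}{2K}\sum_a|\vartheta_a(x)|\,\mathbf 1\big\{\vartheta_a(x)(q(\omega_a)-q(\omega_a'))\le0\big\}.$$

Take $t=\min\{1,K/l\}^\kappa$, $h=t^{1/\beta}$ and $\vartheta_a(z)=\lambda t\sigma_a\chi(d_M(x,z)/h)$. Then (15) holds with one term, whose coefficient is at most $\lambda h^\beta$ in absolute value, and $lh^mt^2\le K$. Passing from $(a,\xi)$ to $Y$ does not increase the Kullback–Leibler divergence. The testing step in the proof of Theorem 2 therefore gives the lower bound $c\,n^{-1}\min\{1,n^d/l\}^\kappa$. The choices $n=1$ and $n=\lceil l^{1/d}\rceil$ yield $c\,l^{-\kappa}$ and $c\,l^{-1/d}$. $\square$
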